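\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\mypara}[1]{\smallskip\noindent\emph{#1} }
\newcommand{\myparab}[1]{\smallskip\noindent\textbf{#1} }
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\title{On the Regularization Landscape of Weighted Linear Models\\ of Arbitrary Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giving each latent coordinate of a two-factor linear model its own ridge weight is equivalent, at global minima, to a weighted nuclear-norm regularizer with sorted weights. This paper extends the equivalence to any number of factors and beyond global minima. For $L$ factors with arbitrary widths and positive weights, the induced regularizer is a minimum of weighted Schatten-$2/L$ penalties whose logarithmic weights range over a Horn polytope. It reduces to a single weighted penalty exactly when at most one layer has non-uniform relevant weights. In general, the best assignment of weights to singular values can lose an unbounded factor. For every cost function, each local minimizer of the factored problem is a cheapest factorization of its product. For smooth costs, so is each second-order critical point. We also give a finite formula for the regularizer, and reduce the rank-$k$ reconstruction problem to at most $k$ convex programs.
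\end{abstract}

\section{Introduction}

Many linear recommendation models write their estimator as a product of matrices and penalize the factors. To compare such models, one needs to know which penalty they place on the product. The main result of Li et al.~\cite[Proposition~2]{li} settles this for two factors with one weight per latent coordinate. The product receives a weighted nuclear norm, and the optimization pairs the smallest weight with the largest singular value, the next smallest with the next largest, and so on. The same identity was obtained earlier by Iglesias, Olsson and Valtonen \"Ornhag~\cite{iglesias}. For more factors, the answer is known when each layer is penalized uniformly~\cite{xu,dai}. This leaves the following question.

\emph{Which regularizer does a deep linear model implement when every hidden coordinate has its own weight, and do its local solutions implement it too?}

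A natural guess is to sort the weights of each layer and multiply them coordinatewise. We show that this guess fails as soon as two layers have non-uniform relevant weights, and that other permutations do not always repair it. The middle factors can rotate the weights of one layer against those of the next. The correct regularizer minimizes over all the weight vectors that these rotations produce.

The factorizations of a given matrix form a nonconvex set, and the weighted penalty has suboptimal critical points on it. We prove that each of them has a direction of negative curvature along which the product stays fixed. Thus the equivalence between the two penalties holds at every local minimizer, whatever the cost function. For two factors and a differentiable cost, we deduce that the factored problem and the weighted nuclear-norm problem have exactly the same locally optimal estimators.

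Both results come from one vector, the \emph{effective spectrum} of the product. It gives the optimal cost for all Schatten penalties on the weighted factors at once, and it can be read off from Horn's inequalities.

\section{Background and overview}\label{sec:background}

\myparab{The model.} Fix $L\ge2$ and widths $k_0=m,k_1,\dots,k_L=n$, and put $k=\min_l k_l$. A \emph{factorization} of $W\in\R^{m\times n}$ is a tuple $\theta=(W_1,\dots,W_L)$ with $W_l\in\R^{k_{l-1}\times k_l}$ and $W=W_1\cdots W_L$. Hidden layer $l$, for $1\le l<L$, has a positive diagonal weight matrix $\Lambda_l$, whose sorted entries are $\lambda_{l,1}\le\dots\le\lambda_{l,k_l}$. Set $\Lambda_0=I$ and $\Lambda_L=I$. The weighted factors and the penalty are
\begin{equation}\label{eq:model}
M_l=\Lambda_{l-1}^{1/2}W_l\Lambda_l^{1/2},\qquad
\Phi(\theta)=\sum_{l=1}^L\|M_l\|_F^2 .
\end{equation}
In these variables, $W=M_1\Lambda_1^{-1}M_2\cdots\Lambda_{L-1}^{-1}M_L$.

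We call $\theta$ \emph{optimal} if it minimizes $\Phi$ among the factorizations of its product. We call it \emph{stable} if, along every smooth curve of such factorizations through $\theta$, the first derivative of $\Phi$ at $\theta$ is zero and the second is nonnegative. Optimal factorizations are stable.

\myparab{Notation.} Singular values $\sigma_i(\cdot)$ are nonincreasing, and $[r]=\{1,\dots,r\}$. Products, powers and logarithms of vectors are entrywise. For positive $x,y\in\R^r$, write $x\preceq y$ if, for each $d$, the product of the $d$ largest entries of $x$ is at most that of $y$. This is weak log-majorization. We use the following standard facts~\cite[Chapter~II and Section~III.4]{bhatia}. The relation $x\preceq y$ holds if and only if $\log x\le S\log y$ entrywise for some doubly stochastic $S$. It implies $\sum_i x_i^p\le\sum_i y_i^p$ for all $p>0$. For invertible $r\times r$ matrices, the Gelfand--Naimark and Horn inequalities give
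\begin{equation}\label{eq:GN}
\big(\sigma_i(X)\sigma_{r+1-i}(Y)\big)_{i\le r}\ \preceq\ \sigma(XY)\ \preceq\ \sigma(X)\sigma(Y).
\end{equation}

\subsection{Two-factor regularizations}

\mypara{A1. Weighted matrix factorization~\cite{li,iglesias}.} For $L=2$, the penalty is $\|W_1\Lambda_1^{1/2}\|_F^2+\|\Lambda_1^{1/2}W_2\|_F^2$. Its minimum over the factorizations of $W$ is $2\sum_i\lambda_{1,i}\sigma_i(W)$. The proof in~\cite{iglesias} also covers nondecreasing quasi-concave functions of the coordinatewise penalties, and again finds an optimum given by a permutation.

\mypara{A2. Non-uniform linear autoencoders~\cite{bao}.} For the autoencoder reconstruction loss with this penalty, Bao et al.\ show that all local minima are global. They assume distinct leading data eigenvalues and distinct, sufficiently small weights.

\subsection{Multi-factor regularizations}

\mypara{A3. Uniform weight decay~\cite{xu,dai}.} If every $\Lambda_l=I$, the minimum of $\Phi$ is $L\sum_i\sigma_i(W)^{2/L}$. Schatten-$p_l$ penalties on the factors likewise give a Schatten-$p$ penalty, where $1/p=\sum_l1/p_l$.

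\myparab{Main results.} Section~\ref{sec:main} proves a formula for all depths and weights, which contains the identities in A1 and A3, and shows that it holds at local solutions (Theorem~\ref{thm:main}). It also describes the optimal factors (Theorem~\ref{thm:spectrum}). Section~\ref{sec:solutions} determines when a permutation is still optimal (Proposition~\ref{prop:matching}), gives a finite formula for the general case (Proposition~\ref{prop:horn}), and solves the reconstruction problem (Corollary~\ref{cor:denoise}). All proofs are in Appendix~\ref{app:proofs}.

\section{Weighted Schatten-norm based regularization}\label{sec:main}

\myparab{The induced regularizer.} Let $D_l=\diag(\lambda_{l,1},\dots,\lambda_{l,k})$ hold the $k$ smallest weights of layer $l$. These are the only relevant weights. Let $\cH$ be the compact set of vectors $\omega$, with $\omega_1\le\dots\le\omega_k$, that list the singular values of some product
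\[
D_1O_1D_2O_2\cdots O_{L-2}D_{L-1},\qquad O_1,\dots,O_{L-2}\text{ real orthogonal}.
\]
For $\rank(W)\le k$, define the continuous function
\begin{equation}\label{eq:R}
R(W)=L\,\min_{\omega\in\cH}\ \sum_{i=1}^k\big(\omega_i\,\sigma_i(W)\big)^{2/L}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $f:\R^{m\times n}\to\R$ be arbitrary, and consider
\[
\begin{array}{lll}
OPT1:&\displaystyle\min_{W_1,\dots,W_L}& f(W_1\cdots W_L)+\sum_{l=1}^L\|\Lambda_{l-1}^{1/2}W_l\Lambda_l^{1/2}\|_F^2,\\[10pt]
OPT2:&\displaystyle\min_{\rank(W)\le k}& f(W)+R(W).
\end{array}
\]
\begin{enumerate}
\item[(a)] Every $W$ of rank at most $k$ has an optimal factorization, whose penalty is $R(W)$. Hence the two problems have the same infimum, and the product map sends the minimizers of $OPT1$ onto those of $OPT2$.
\item[(b)] Every local minimizer $\theta$ of $OPT1$ satisfies $\Phi(\theta)=R(W_1\cdots W_L)$. If $f$ is $C^2$, so does every point at which the objective of $OPT1$ has zero gradient and positive semidefinite Hessian.
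\item[(c)] A matrix of rank at most $k$ is a local minimizer of $OPT2$ if and only if all its optimal factorizations are local minimizers of $OPT1$. If $L=2$ and $f$ is differentiable, the product map sends the local minimizers of $OPT1$ onto those of $OPT2$.
\end{enumerate}
\end{theorem}

Three remarks describe the scope of the theorem.

\emph{(i)} For $L=2$, the set $\cH$ is the single point $(\lambda_{1,1},\dots,\lambda_{1,k})$, and part (a) is \cite[Proposition~2]{li} for positive weights. Parts (b) and (c) strengthen that proposition already in this case.

\emph{(ii)} If zero weights are allowed, as in~\cite{li}, the infimum of $\Phi$ over the factorizations of $W$ is still $R(W)$. Indeed, add $\varepsilon$ to each hidden weight and let $\varepsilon\downarrow0$. Then $\Phi$ converges monotonically, so the limit commutes with the infimum, and \eqref{eq:R} is continuous in the weights. For $L=2$, splitting the SVD of $W$ evenly between the factors, in the sorted order, attains the infimum.

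\emph{(iii)} The weights need not be diagonal or shared by adjacent factors. For a penalty $\sum_l\|S_lW_lT_l\|_F^2$ with invertible $S_l,T_l$, put $M_l=S_lW_lT_l$. Then $S_1WT_L=M_1(S_2T_1)^{-1}M_2\cdots(S_LT_{L-1})^{-1}M_L$. After orthogonal changes of basis, the theorem applies to $S_1WT_L$, with $\Lambda_l$ holding the singular values of $S_{l+1}T_l$.

\myparab{One spectrum for all exponents.} Theorem~\ref{thm:main} follows from a description of the singular values that the weighted factors can have.

\begin{theorem}\label{thm:spectrum}
Let $W$ have rank $r$, with $1\le r\le k$. There is a unique positive nonincreasing vector $\tau\in\R^r$, the \emph{effective spectrum} of $W$, with the following properties.
\begin{enumerate}
\item[(a)] Every factorization of $W$ satisfies $\tau\preceq\big(\prod_l\sigma_i(M_l)\big)_{i\le r}$.
\item[(b)] For a factorization of $W$, the following are equivalent: it is stable; it is optimal; each $M_l$ has rank $r$ and nonzero singular values $\tau^{1/L}$.
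\item[(c)] We have $\tau\preceq(\omega_i\sigma_i(W))_{i\le r}$ for all $\omega\in\cH$. For some $\omega\in\cH$, the two vectors agree up to order.
\item[(d)] Let $b_1,\dots,b_L\in\R^r$ be positive and nonincreasing. There is a factorization of $W$ with $\rank(M_l)=r$ and $(\sigma_i(M_l))_{i\le r}\preceq b_l$ for all $l$ if and only if $\tau\preceq b_1\cdots b_L$.
\end{enumerate}
\end{theorem}

Without weights, $\tau$ lists the nonzero singular values of $W$. By part (d), for penalties that are monotone under weak log-majorization, the effect of the weights on the optimal cost is to replace this list by $\tau$. For the Schatten penalties $\|M\|_{S_p}^p=\sum_i\sigma_i(M)^p$ we obtain the following.

\begin{corollary}\label{cor:schatten}
Let $p_1,\dots,p_L>0$ and $1/p=\sum_l1/p_l$. For $W$ as in Theorem~\ref{thm:spectrum},
\[
\min_{W_1\cdots W_L=W}\ \sum_{l=1}^L\frac1{p_l}\|M_l\|_{S_{p_l}}^{p_l}
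=\frac1p\sum_{i\le r}\tau_i^p
=\frac1p\min_{\omega\in\cH}\sum_{i\le k}(\omega_i\sigma_i(W))^p .
\]
One vector $\omega$ attains the last minimum for all $p>0$.
\end{corollary}

The idea behind Theorem~\ref{thm:spectrum} is to turn a local condition into a global inequality. At a stable factorization, the first-order conditions force all the $M_l$ to have the same nonzero singular values. A gap in these values singles out a subspace that passes through every layer, and that lies in a particular position relative to each layer's weights. Each position is a Schubert condition. If these conditions do not meet transversally, we construct a curve along which $W$ is fixed and $\Phi$ decreases to second order. If they do meet transversally, a complex subspace satisfying them exists for \emph{every} factorization of $W$. Following its volume through the layers gives the inequality in part (a).

\section{Closed-form and convex solutions}\label{sec:solutions}

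\myparab{When sorting is enough.} Let $W$ have rank $r$, with $1\le r\le k$. Call matrices $A_l=\diag(a_{l,1},\dots,a_{l,r})$, $l\in[L]$, \emph{admissible} if $A_l$ lists $\lambda_{l,1},\dots,\lambda_{l,r}$ for $l<L$ and $A_L$ lists $\sigma_1(W),\dots,\sigma_r(W)$, each in any order. Such a choice defines a \emph{matching}. This is the factorization that routes the singular value $a_{L,i}$ through a coordinate of weight $a_{l,i}$ in each hidden layer, and gives each $M_l$ the singular value $\pi_i^{1/L}$ on this route, where $\pi_i=\prod_{l=1}^La_{l,i}$. Its penalty is $L\sum_i\pi_i^{2/L}$.

\begin{proposition}\label{prop:matching}
(a) A matching is optimal if and only if, whenever $\pi_i>\pi_j$, at most one $l\in[L]$ has $a_{l,i}>a_{l,j}$.

(b) There are functions $\phi_i$ with $R(W)=\sum_{i\le k}\phi_i(\sigma_i(W))$ for all $W$ of rank at most $k$ if and only if at most one $D_l$ is not a multiple of the identity. In that case $\cH=\{\omega^0\}$, where $\omega^0_i=\prod_{l<L}\lambda_{l,i}$.
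\end{proposition}

\myparab{A finite formula.} Identify $\C^j$ with the span of the first $j$ coordinate vectors of $\C^r$. For $\alpha=\{i_1<\dots<i_d\}\subseteq[r]$, the Schubert variety $\Omega_\alpha$ consists of the $d$-dimensional subspaces $V\subseteq\C^r$ with $\dim(V\cap\C^{i_s})\ge s$ for all $s$. A tuple $(\alpha_1,\dots,\alpha_L)$ of $d$-subsets is \emph{intersecting} if $\bigcap_l\gamma_l\Omega_{\alpha_l}\ne\emptyset$ for all $\gamma_1,\dots,\gamma_L\in GL_r(\C)$. These tuples depend only on $d,r,L$, and they are generated by Horn's recursion~\cite{belkale,bvw}.

\begin{proposition}\label{prop:horn}
Take the admissible matrices with $a_{l,1}\ge\dots\ge a_{l,r}$ for all $l$. Put $\eta(0)=0$ and, for $d\in[r]$,
\[
\eta(d)=\max\Big\{\sum_{l=1}^L\sum_{i\in\alpha_l}\log a_{l,i}\ :\ (\alpha_1,\dots,\alpha_L)\text{ intersecting},\ |\alpha_l|=d\Big\}.
\]
Then $d\mapsto\sum_{i\le d}\log\tau_i$ is the least concave majorant of $\eta$ on $\{0,\dots,r\}$.
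\end{proposition}

\myparab{The reconstruction problem.} There may be exponentially many intersecting tuples, but two known theorems give a small description of $\cH$. First, real matrices with prescribed positive singular values and product $I$ exist if and only if there are Hermitian matrices with sum zero whose eigenvalues are the logarithms of those values~\cite[Theorem~4.2]{amw}. Thus $\log\cH$ is the Horn polytope of sorted spectra of sums of Hermitian matrices with the spectra of $\log D_1,\dots,\log D_{L-1}$. Second, the triples of sorted spectra of $k\times k$ Hermitian matrices $X,Y,X+Y$ form a linear image of the hive cone, which has $O(k^2)$ variables and linear inequalities~\cite{kt}. Adding one summand at a time expresses $\log\cH$ with $O(Lk^2)$ variables and linear constraints.

In particular, \eqref{eq:R} is a convex program of this size in the variable $\log\omega$. For the reconstruction loss, we can also optimize over $W$. This extends the two-factor solution in~\cite[Corollary~1]{li}.

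\begin{corollary}\label{cor:denoise}
Let $L\ge3$ and $f(W)=\|X-W\|_F^2$. Put $x_i=\sigma_i(X)$, and let $U_r,V_r$ hold $r$ leading pairs of singular vectors of $X$. Set $v_0=\|X\|_F^2$. For $1\le r\le\min\{k,\rank X\}$, let $v_r$ be the value of
\begin{equation}\label{eq:convex}
\begin{split}
\min_{y,u}\quad&\sum_{i\le r}\Big[(x_i-e^{y_i})^2+L\,e^{2(y_i+u_i)/L}\Big]+\sum_{i>r}x_i^2\\
\text{subject to}\quad&u\in\log\cH,\qquad \log\Big(\frac{L-2}{L-1}\,x_i\Big)\le y_i\le\log x_i\quad(i\le r).
\end{split}
\end{equation}
Each of these programs is convex, and $\min_rv_r$ is the optimal value of $OPT1$ and $OPT2$. A solution for a minimizing $r$ gives an optimal estimator $U_r\diag(e^{y})V_r^\T$, which is $0$ if $r=0$.
\end{corollary}

\section{Examples}

We illustrate the results with $L=3$, all widths equal to $2$, and $\Lambda_1=\Lambda_2=\Lambda=\diag(t,1/t)$, where $t>1$.

\myparab{Q1: What does the regularizer look like?} For $r=2$ and $d=1$, a tuple is intersecting exactly when at most one $\alpha_l$ equals $\{1\}$. Proposition~\ref{prop:horn} gives $\tau_1=\max\{\sqrt{\sigma_1\sigma_2},\,\sigma_1/t^2\}$ and $\tau_1\tau_2=\sigma_1\sigma_2$. Therefore
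\[
R(W)=\begin{cases}
6\,(\sigma_1\sigma_2)^{1/3},&\sigma_1\le t^4\sigma_2,\\
3\,(\sigma_1/t^2)^{2/3}+3\,(t^2\sigma_2)^{2/3},&\sigma_1\ge t^4\sigma_2 .
\end{cases}
\]
The sorted weights appear only when $W$ is sufficiently ill-conditioned. Elsewhere the model penalizes the determinant.

\myparab{Q2: How much can a matching lose?} Take $W=\Lambda$, so that $R(W)=6$. An optimal factorization can be checked by hand. Let every $M_l$ be the rotation $M$ by an angle $\varphi$ with $(t+1/t)\cos\varphi=-1$. Then $M\Lambda^{-1}$ has determinant $1$ and trace $-1$, so its cube is $I$, and $M\Lambda^{-1}M\Lambda^{-1}M=W$. In contrast, every matching has $\{\pi_1,\pi_2\}=\{t,t^{-1}\}$ or $\{t^3,t^{-3}\}$, and costs more than $3t^{2/3}$. The ratio is unbounded as $t\to\infty$.

\section{Conclusion and Discussion}

We have identified the regularizer induced by weighted Frobenius penalties at every depth, and shown that every local minimizer of the factored problem pays exactly this regularizer. The rigidity observed by Li et al.~\cite{li} persists in the following form. If $W^*$ solves $OPT2$ and $\omega^*$ attains \eqref{eq:R} at $W^*$, then $W^*$ also minimizes $f(W)+L\sum_i(\omega^*_i\sigma_i(W))^{2/L}$ over $\rank(W)\le k$. This is the problem for a model of the same depth with one non-uniform layer. Several non-uniform layers therefore let the data choose an ascending weight vector from $\cH$.

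Theorem~\ref{thm:main}(b) concerns the choice of factors for a given product. It does not make all local minimizers of $OPT1$ global, since $OPT2$ is nonconvex in general. We also make no empirical claim about recommendation accuracy.

\begin{thebibliography}{99}\small
\bibitem{amw} A.~Alekseev, E.~Meinrenken and C.~Woodward. Linearization of Poisson actions and singular values of matrix products. \emph{Ann. Inst. Fourier} 51, 2001. arXiv:math/0012112.
\bibitem{ab} M.~F. Atiyah and R.~Bott. The Yang--Mills equations over Riemann surfaces. \emph{Phil. Trans. R. Soc. A} 308, 1983.
\bibitem{bao} X.~Bao, J.~Lucas, S.~Sachdeva and R.~Grosse. Regularized linear autoencoders recover the principal components, eventually. \emph{NeurIPS}, 2020.
\bibitem{belkale} P.~Belkale. Geometric proofs of Horn and saturation conjectures. \emph{J. Algebraic Geom.} 15, 2006.
\bibitem{bvw} N.~Berline, M.~Vergne and M.~Walter. The Horn inequalities from a geometric point of view. \emph{Enseign. Math.} 63, 2017.
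\bibitem{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{dai} Z.~Dai, M.~Karzand and N.~Srebro. Representation costs of linear neural networks: analysis and design. \emph{NeurIPS}, 2021.
\bibitem{fulton} W.~Fulton. Eigenvalues, invariant factors, highest weights, and Schubert calculus. \emph{Bull. Amer. Math. Soc.} 37, 2000.
\bibitem{iglesias} J.~P. Iglesias, C.~Olsson and M.~Valtonen \"Ornhag. Accurate optimization of weighted nuclear norm for non-rigid structure from motion. \emph{ECCV}, 2020. arXiv:2003.10281.
\bibitem{kamber} A.~Kamber and R.~Parhi. On the loss landscape geometry of regularized deep matrix factorization: uniqueness and sharpness. arXiv:2603.27072, 2026.
\bibitem{kirwan} F.~Kirwan. \emph{Cohomology of Quotients in Symplectic and Algebraic Geometry}. Princeton University Press, 1984.
\bibitem{klyachko} A.~A. Klyachko. Stable bundles, representation theory and Hermitian operators. \emph{Selecta Math.} 4, 1998.
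\bibitem{kt} A.~Knutson and T.~Tao. The honeycomb model of $GL_n(\C)$ tensor products I: proof of the saturation conjecture. \emph{J. Amer. Math. Soc.} 12, 1999. See also: Honeycombs and sums of Hermitian matrices. \emph{Notices Amer. Math. Soc.} 48, 2001.
\bibitem{li} D.~Li, Z.~Liu, R.~Jin, H.~Zhou, Z.~Liu, J.~Gao and B.~Ren. On the regularization landscape for the linear recommendation models. arXiv:2609.11876, 2026.
\bibitem{lindsey} K.~Lindsey and G.~Menon. Regularization implies balancedness in the deep linear network. arXiv:2511.01137, 2025.
\bibitem{ms} G.~Marjanovic and V.~Solo. On $\ell_q$ optimization and matrix completion. \emph{IEEE Trans. Signal Process.} 60, 2012.
\bibitem{massey} P.~Massey, N.~B. Rios and D.~Stojanoff. Local Lidskii's theorems for unitarily invariant norms. arXiv:1806.11436, 2018.
\bibitem{wang} B.~Wang, F.~Zhang, W.~Wang and J.~Wang. Robust low-rank tensor completion via factorized weighted tensor Schatten-$p$ norm minimization. arXiv:2609.14307, 2026.
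\end{thebibliography}

\appendix

\section{Related Work}

The closest results are the weighted two-factor identity~\cite{li,iglesias}, the autoencoder landscape of~\cite{bao}, and the unweighted deep identities~\cite{xu,dai}. Lindsey and Menon~\cite{lindsey} use the Kempf--Ness theorem to show that the unweighted penalty is minimized at balanced factorizations. Kamber and Parhi~\cite{kamber} study uniqueness and sharpness of minimizers in regularized deep matrix factorization. With coordinatewise weights, balancedness no longer implies optimality: every matching has balanced weighted factors. Wang et al.~\cite{wang} give a weighted Schatten identity of a different kind, with two factors and weights that are functions of the current singular values. Massey, Rios and Stojanoff~\cite{massey} prove that local minimizers are global in Lidskii-type problems, where one matrix moves on its unitary orbit against a fixed matrix.

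Several tools below are classical. Deriving spectral inequalities from intersections of Schubert varieties goes back to Johnson, Helmke--Rosenthal, Totaro and Klyachko; see~\cite{klyachko,fulton}. Lemma~\ref{lem:intersect} is a form of the tangent-space criterion used in~\cite{belkale,bvw}. The link between curvature and transversality, and the existence of one minimizer for many convex objectives, follow the Harder--Narasimhan picture of Atiyah--Bott and Kirwan~\cite{ab,kirwan}. Plane rotations of hidden coordinates are used in~\cite{bao}. The reordering of factors in Section~\ref{app:spectrum} is Gelfand's transposition trick. The scalar bound in the proof of Corollary~\ref{cor:denoise} is familiar from $\ell_q$ thresholding~\cite{ms}.

\section{Proofs}\label{app:proofs}

\subsection{Reduction to square systems}

Fix $W$ of rank $r$, with $1\le r\le k$. A \emph{system} consists of admissible matrices $A_l$ (Section~\ref{sec:solutions}) and real $r\times r$ matrices $N_l$ such that
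\begin{equation}\label{eq:cycle}
N_1A_1^{-1}N_2A_2^{-1}\cdots N_LA_L^{-1}=I .
\end{equation}
Write $H_l=N_1A_1^{-1}\cdots N_lA_l^{-1}$, so that $H_0=H_L=I$. For admissible $A_l$, there are matrices $J_l\in\R^{k_l\times r}$ with orthonormal columns such that
\begin{equation}\label{eq:frames}
\Lambda_lJ_l=J_lA_l\quad(1\le l<L),\qquad W=J_0A_LJ_L^\T .
\end{equation}
For any such $J_l$, the matrices $M_l=J_{l-1}N_lJ_l^\T$ give a factorization of $W$. We call it an \emph{embedding} of the system. The nonzero singular values of $M_l$ are those of $N_l$. Conversely, every factorization can be compressed to a system.

\begin{lemma}\label{lem:compress}
For every factorization of $W$ and all admissible $A_l$, there are $N_l$ satisfying \eqref{eq:cycle} with $\sigma_i(N_l)\le\sigma_i(M_l)$ for all $l$ and all $i\le r$.
\end{lemma}

\begin{proof}
Let $\mathcal S_L$ be the row space of $W$. For $l=L,\dots,1$, put $\mathcal T_{l-1}=M_l\mathcal S_l$ and $\mathcal S_{l-1}=\Lambda_{l-1}^{-1}\mathcal T_{l-1}$. Since $W$ is injective on $\mathcal S_L$, all these spaces have dimension $r$, and $\mathcal T_0$ is the column space of $W$.

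For $1\le l<L$, the $i$-th singular value of the restriction $\Lambda_l^{-1}:\mathcal T_l\to\mathcal S_l$ is at most $1/\lambda_{l,i}$. In suitably ordered orthonormal bases of singular vectors, its matrix is therefore $\Delta_lA_l^{-1}$, where $\Delta_l$ is diagonal with entries in $(0,1]$. Choose orthonormal bases of $\mathcal S_L$ and $\mathcal T_0$ in which $W$ has matrix $A_L$, and put $\Delta_L=I$. Let $\widetilde M_l$ be the matrix of $M_l:\mathcal S_l\to\mathcal T_{l-1}$ in these bases. Then $N_l=\widetilde M_l\Delta_l$ satisfies \eqref{eq:cycle}. Neither restriction nor multiplication by a contraction increases a singular value.
\end{proof}

\subsection{Structure of stable factorizations}

A system is \emph{balanced} if $N_l^\T N_l=N_lN_l^\T=G$ for all $l$, where $G=\diag(g_1,\dots,g_r)$ and $g_1\ge\dots\ge g_r>0$. In that case $N_lG=N_lN_l^\T N_l=GN_l$, so all $N_l$ and $H_l$ commute with $G$.

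\begin{lemma}\label{lem:normal}
A stable factorization of $W\ne0$ is an embedding of a balanced system. The only stable factorization of $0$ is $\theta=0$.
\end{lemma}

\begin{proof}
Fix $1\le l<L$. For any $Z\in\R^{k_l\times k_l}$, the change
\begin{equation}\label{eq:move}
(M_l,M_{l+1})\ \mapsto\ \big(M_le^{tZ},\ \Lambda_le^{-tZ}\Lambda_l^{-1}M_{l+1}\big)
\end{equation}
preserves $W$. With $G_l=M_l^\T M_l$ and $G_l'=M_{l+1}M_{l+1}^\T$, the derivative of $\Phi$ at $t=0$ is $2\tr((G_l-\Lambda_l^{-1}G_l'\Lambda_l)Z)$. Stability gives $\Lambda_lG_l=G_l'\Lambda_l$, and transposing gives $G_l\Lambda_l=\Lambda_lG_l'$. Hence $\Lambda_l^2G_l=G_l\Lambda_l^2$. As $\Lambda_l$ is positive, it commutes with $G_l$, and so $G_l=G_l'$.

Put $G_0=M_1M_1^\T$ and $G_L=M_L^\T M_L$, and let $E_l(g)=\ker(G_l-gI)$. We now have $M_l^\T M_l=G_l$ and $M_lM_l^\T=G_{l-1}$ for all $l\in[L]$. Thus $M_l$ vanishes on $E_l(0)$ and maps $E_l(g)$ bijectively onto $E_{l-1}(g)$ for $g>0$. Each $\Lambda_l$ preserves each $E_l(g)$. It follows that $W$ vanishes on $E_L(0)$ and maps $E_L(g)$ bijectively onto $E_0(g)$ for $g>0$. In particular, every $M_l$ has the same rank as $W$, which settles the case $W=0$.

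For $W\ne0$, form $J_l$ from orthonormal bases of the spaces $E_l(g)$, $g>0$, in decreasing order of $g$. Use eigenvectors of $\Lambda_l$ when $1\le l<L$, and pairs of singular vectors of $W:E_L(g)\to E_0(g)$ when $l=0,L$. Then \eqref{eq:frames} holds with positive diagonal matrices $A_l$. The matrices $N_l=J_{l-1}^\T M_lJ_l$ satisfy $M_l=J_{l-1}N_lJ_l^\T$, equation \eqref{eq:cycle}, and $N_l^\T N_l=N_lN_l^\T=G$, where $G$ lists the common positive eigenvalues of the $G_l$.

It remains to show that $A_l$ lists the $r$ smallest weights for $l<L$. If not, there are a column $u$ of $J_l$ and a unit vector $v\in E_l(0)$ with $\Lambda_lu=au$, $\Lambda_lv=bv$ and $b<a$. Let $G_lu=gu$, and use \eqref{eq:move} with $Z=uv^\T-vu^\T$. The norm of $M_l$ does not change. The matrix $\Lambda_le^{-tZ}\Lambda_l^{-1}$ sends $u$ to $(\cos t)u+(b/a)(\sin t)v$ and fixes the other columns of $J_l$. Therefore $\Phi$ changes by $-g(1-b^2/a^2)\sin^2t$, contrary to stability.
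\end{proof}

For a balanced system, call $d\in[r-1]$ a \emph{break} if $g_d>g_{d+1}$. At a break, all $N_l$ and $H_l$ are block diagonal, with blocks of sizes $d$ and $r-d$. Put
\[
\mathcal E_l(d)=\{(i,j):\ i\le d<j,\ \ a_{l,i}>a_{l,j}\}.
\]
The system is \emph{transversal} if, at every break $d$, the only real solution of
\begin{equation}\label{eq:dependence}
\sum_{l=1}^LH_lY_lH_l^{-1}=0,\qquad Y_l\text{ supported on }\mathcal E_l(d),
\end{equation}
is $Y_1=\dots=Y_L=0$.

\begin{lemma}\label{lem:curvature}
If an embedding of a balanced system is stable, then the system is transversal.
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:dependence} has a nonzero solution at a break $d$. For $(i,j)\in\mathcal E_l(d)$, put
\[
\rho_{lij}=a_{l,i}/a_{l,j}>1,\qquad \kappa_{lij}=\frac{(Y_l)_{ij}}{\rho_{lij}-\rho_{lij}^{-1}} .
\]
Let $K_l$ be the skew-symmetric matrix with $(K_l)_{ij}=-(K_l)_{ji}=\kappa_{lij}$ for these pairs, and with all other entries zero. Define
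\[
B_l(t)=A_le^{-tK_l}A_l^{-1}(I+tY_l),\qquad B_0(t)=B_L(t),\qquad
N_l(t)=B_{l-1}(t)N_le^{tK_l}.
\]

\mypara{The product is unchanged.} Put $X_l=H_lY_lH_l^{-1}$. Each $X_l$ is supported on the block $i\le d<j$, so the product of any two of them is zero. Hence
\[
\prod_{l=1}^LN_lA_l^{-1}(I+tY_l)=\Big(\prod_{l=1}^L(I+tX_l)\Big)H_L=I+t\sum_lX_l=I .
\]
Since $e^{tK_l}A_l^{-1}B_l(t)=A_l^{-1}(I+tY_l)$, the product $\prod_lN_l(t)A_l^{-1}$ is the conjugate of this one by $B_L(t)$. So $(N_l(t))$ satisfies \eqref{eq:cycle}. Embedding it with the same $J_l$ gives a smooth curve $\theta(t)$ of factorizations of $W$.

\mypara{The penalty decreases.} Since $e^{tK_l}$ is orthogonal and $N_lN_l^\T=G$,
\[
\Phi(\theta(t))=\sum_{l=1}^L\sum_{s=1}^rg_s\|B_l(t)e_s\|^2 .
\]
Fix $l$ and omit it from the notation. We have $B(t)=I+tC_1+t^2C_2+O(t^3)$, where
\[
C_1=Y-AKA^{-1},\qquad C_2=\tfrac12AK^2A^{-1}-AKA^{-1}Y .
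\]
The only possibly nonzero entries of $C_1$ are $(C_1)_{ji}=-(C_1)_{ij}=\kappa_{ij}/\rho_{ij}$ for $(i,j)\in\mathcal E(d)$. Thus $\|B(t)e_s\|^2$ has no linear term, and its coefficient of $t^2$ is
\[
\|C_1e_s\|^2+(K^2)_{ss}-2(AKA^{-1}Y)_{ss}.
\]
Each of these three terms is a sum over the pairs $(i,j)\in\mathcal E(d)$. A pair contributes $-\kappa_{ij}^2(1-\rho_{ij}^{-2})$ to the first two terms together, both for $s=i$ and for $s=j$. It contributes to the third term only for $s=j$, and that contribution is $2(\kappa_{ij}/\rho_{ij})Y_{ij}=2\kappa_{ij}^2(1-\rho_{ij}^{-2})$. Consequently,
\[
\Phi(\theta(t))=\Phi(\theta(0))-t^2\sum_{l=1}^L\ \sum_{(i,j)\in\mathcal E_l(d)}(g_i-g_j)\big(1-\rho_{lij}^{-2}\big)\kappa_{lij}^2+O(t^3).
\]
Here $g_i>g_j$ in every term, and some $\kappa_{lij}$ is nonzero. This contradicts stability.
\end{proof}

\subsection{From transversality to a global bound}

For a positive $A=\diag(a_1,\dots,a_r)$ and $c>0$, let $\mathcal F_c(A)\subseteq\C^r$ be the span of the $e_i$ with $a_i\ge c$. For a $d$-subset $\alpha\subseteq[r]$, let $\Omega(A,\alpha)$ be the set of $d$-dimensional subspaces $V\subseteq\C^r$ such that
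\[
\dim(V\cap\mathcal F_c(A))\ge\#\{i\in\alpha:a_i\ge c\}\qquad\text{for all }c>0 .
\]
This is a Zariski closed subset of the Grassmannian.

\begin{lemma}\label{lem:volume}
Consider any system, and $d$-subsets $\alpha_l$ with $\bigcap_lH_l\,\Omega(A_l,\alpha_l)\ne\emptyset$. Then
\[
\prod_{l=1}^L\prod_{i\le d}\sigma_i(N_l)\ \ge\ \prod_{l=1}^L\prod_{i\in\alpha_l}a_{l,i}.
\]
\end{lemma}

\begin{proof}
Take $V$ in the intersection and put $V_l=H_l^{-1}V$. Then $V_l\in\Omega(A_l,\alpha_l)$, $N_lA_l^{-1}V_l=V_{l-1}$, and $V_0=V_L=V$. Write $\vol(C|V)$ for the product of the singular values of the restriction of $C$ to $V$. This quantity is multiplicative under composition, so \eqref{eq:cycle} gives
\[
1=\prod_{l=1}^L\vol(N_l|A_l^{-1}V_l)\,\vol(A_l^{-1}|V_l).
\]
The first factor is at most $\prod_{i\le d}\sigma_i(N_l)$. For the second, let $c$ be the $s$-th largest of the numbers $a_{l,i}$, $i\in\alpha_l$. Then $V_l$ contains an $s$-dimensional subspace on which $A_l^{-1}$ has norm at most $1/c$. By the min-max principle, the $s$-th smallest singular value of $A_l^{-1}$ on $V_l$ is at most $1/c$. Hence $\vol(A_l^{-1}|V_l)\le\prod_{i\in\alpha_l}a_{l,i}^{-1}$.
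\end{proof}

\begin{lemma}\label{lem:intersect}
Let $d$ be a break of a balanced transversal system. Then $\bigcap_l\gamma_l\,\Omega(A_l,[d])\ne\emptyset$ for all $\gamma_1,\dots,\gamma_L\in GL_r(\C)$.
\end{lemma}

\begin{proof}
Let $\mathcal Z$ be the set of tuples $(\gamma_l)$ for which the intersection is nonempty. It is the projection of a Zariski closed set along the Grassmannian, which is a projective variety. So $\mathcal Z$ is Zariski closed. Since $GL_r(\C)^L$ is irreducible, it suffices to show that $\mathcal Z$ has an interior point in the Euclidean topology.

Let $\mathcal Q$ be the group of invertible matrices preserving $\C^d$. Let $\mathcal P_l$ be the group of invertible matrices whose $(i,j)$ entry vanishes whenever $a_{l,i}<a_{l,j}$. The latter preserves each $\mathcal F_c(A_l)$, and hence preserves $\Omega(A_l,[d])$. Also $\C^d\in\Omega(A_l,[d])$ and $H_l\C^d=\C^d$. Therefore the map
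\[
(u,(q_l),(p_l))\mapsto(u\,q_lH_l\,p_l)_{l\in[L]},\qquad u\in GL_r(\C),\ q_l\in\mathcal Q,\ p_l\in\mathcal P_l,
\]
takes values in $\mathcal Z$, with $u\C^d$ as a point of intersection. Its differential at the identity has components $(\dot u+\dot q_l+H_l\dot p_lH_l^{-1})H_l$.

Suppose that this differential is not onto. Then there are complex matrices $X_l$, not all zero, such that
\[
\sum_l\tr\big(X_l(\dot u+\dot q_l+H_l\dot p_lH_l^{-1})\big)=0
\]
for all tangent vectors. Varying $\dot u$ gives $\sum_lX_l=0$. Varying $\dot q_l$ shows that $X_l$ is supported on $i\le d<j$. The same then holds for $Y_l=H_l^{-1}X_lH_l$, because $H_l$ is block diagonal. Varying $\dot p_l$ gives $(Y_l)_{ij}=0$ unless $a_{l,i}>a_{l,j}$. Thus $(Y_l)$ is a nonzero complex solution of \eqref{eq:dependence}. The $H_l$ are real, so its real or imaginary part contradicts transversality. The differential is therefore onto, and the image contains an open set.
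\end{proof}

\begin{lemma}\label{lem:global}
Suppose that $W$ has a balanced transversal system with $G=\diag(g)$. Then every factorization $\theta'$ of $W$, with weighted factors $M_l'$, satisfies
\[
g^{L/2}\preceq\Big(\prod_l\sigma_i(M_l')\Big)_{i\le r}\qquad\text{and}\qquad\Phi(\theta')\ge L\sum_ig_i .
\]
In particular, every embedding of the system is optimal.
\end{lemma}

\begin{proof}
Put $z_i=\prod_l\sigma_i(M_l')$. By Lemma~\ref{lem:compress}, compress $\theta'$ to a system $(N_l')$ with the same $A_l$, and let $H_l'$ be its partial products. Let $d$ be a break or $d=r$. The sets $H_l'\,\Omega(A_l,[d])$ have a common point, by Lemma~\ref{lem:intersect} in the first case and trivially in the second. Lemma~\ref{lem:volume} gives
\[
\prod_{i\le d}z_i\ \ge\ \prod_l\prod_{i\le d}a_{l,i}\ =\ \prod_{i\le d}g_i^{L/2}.
\]
The equality follows by taking determinants of the leading $d\times d$ blocks in \eqref{eq:cycle} for the balanced system.

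The function $d\mapsto\sum_{i\le d}\log z_i$ is concave. The function $d\mapsto\sum_{i\le d}\log g_i^{L/2}$ is affine between consecutive members of the set formed by $0$, the breaks, and $r$. So the inequality between them extends to all $d$, that is, $g^{L/2}\preceq z$. The arithmetic-geometric mean inequality now gives $\Phi(\theta')\ge L\sum_iz_i^{2/L}\ge L\sum_ig_i$. The last sum is the penalty of any embedding of the balanced system.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spectrum}}\label{app:spectrum}

For real square matrices, write $X\sim Y$ if they have the same singular values, that is, if $X=OYO'$ with $O,O'$ orthogonal. Since $XY\sim Y^\T X^\T$, we can write $XY=Y'X'$ with $X'\sim X$ and $Y'\sim Y$. Repeating this, \emph{the factors of a product can be put in any order without changing the product or the singular values of any factor.}

\begin{lemma}\label{lem:upper}
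Let $\omega\in\cH$, let $s\in\R^k$ be nonnegative and in any order, and let $U\in\R^{m\times k}$ and $V\in\R^{n\times k}$ have orthonormal columns. Then $U\diag(s)V^\T$ has a factorization in which the singular values of each $M_l$ are the numbers $(\omega_is_i)^{1/L}$, padded with zeros.
\end{lemma}

\begin{proof}
Put $\Gamma=\diag(\omega s)^{1/L}$, so that $\diag(s)=\Gamma^L\diag(\omega)^{-1}$. By the definition of $\cH$, the matrix $\diag(\omega)^{-1}$ is a product of $L-1$ matrices equivalent under $\sim$ to $D_{L-1}^{-1},\dots,D_1^{-1}$. Reorder the $2L-1$ factors and absorb orthogonal matrices into their neighbors. This gives
\[
\diag(s)=N_1D_1^{-1}N_2\cdots D_{L-1}^{-1}N_L,\qquad N_l\sim\Gamma .
\]
Take $M_l=J_{l-1}N_lJ_l^\T$, where $J_0=U$, $J_L=V$, and for $1\le l<L$ the matrix $J_l$ consists of $k$ coordinate vectors with $\Lambda_lJ_l=J_lD_l$.
\end{proof}

\mypara{Parts (a) and (b).} The factorizations of $W$ form a nonempty closed set, and $\Phi$ is coercive. So an optimal factorization exists. It is stable, and by Lemmas~\ref{lem:normal} and~\ref{lem:curvature} it is an embedding of a balanced transversal system. Fix this system and define $\tau=g^{L/2}$. Lemma~\ref{lem:global} gives (a).

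Any other stable factorization gives a vector $\tau'$ in the same way. Applying Lemma~\ref{lem:global} in both directions yields $\tau\preceq\tau'\preceq\tau$, so $\tau'=\tau$. Thus stability implies the condition on singular values in (b). That condition implies $\Phi=L\sum_i\tau_i^{2/L}$, and hence optimality, which in turn implies stability. Part (b) also shows that $\tau$ is unique.

\mypara{Part (c).} Lemma~\ref{lem:upper} and part (a) give $\tau\preceq(\omega_i\sigma_i(W))_{i\le r}$ for every $\omega\in\cH$. For the converse, reorder the identity $A_L=N_1A_1^{-1}\cdots A_{L-1}^{-1}N_L$ of the fixed system to obtain
\[
A_L\Xi=N_1'\cdots N_L',\qquad \Xi=A_1'\cdots A_{L-1}',\qquad N_l'\sim N_l,\quad A_l'\sim A_l .
\]
Let $\xi_1\le\dots\le\xi_r$ be the singular values of $\Xi$. By \eqref{eq:GN},
\[
(\xi_i\sigma_i(W))_{i\le r}\preceq\sigma(A_L\Xi)\preceq\tau .
\]
The matrices $A_l'\oplus\diag(\lambda_{l,r+1},\dots,\lambda_{l,k})$ are equivalent to the $D_l$, so the ascending singular values of their product form a vector $\omega\in\cH$. Since $\xi_r\le\prod_{l<L}\lambda_{l,r}$, we have $\omega_i=\xi_i$ for $i\le r$. For this $\omega$, the relation $\preceq$ holds in both directions, so the vectors agree up to order.

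\mypara{Part (d).} Necessity follows from (a), because the $b_l$ are nonincreasing. Conversely, suppose that $\log\tau\le S\sum_l\log b_l$ with $S$ doubly stochastic. Let $P$ be the doubly stochastic matrix that averages over each group of equal entries of $\tau$, so that $P\log\tau=\log\tau$. Put
\[
y_l=PS\log b_l\quad(l\ge2),\qquad y_1=\log\tau-\sum_{l\ge2}y_l\ \le\ PS\log b_1 .
\]
Then $e^{y_l}\preceq b_l$, and each $y_l$ is constant on the groups. Hence the matrices $\diag(e^{y_l})G^{-1/2}$ commute with all $N_j$ and $A_j$, and their product is $I$. Replacing $N_l$ by $\diag(e^{y_l})G^{-1/2}N_l$ therefore preserves \eqref{eq:cycle}. The new matrix has singular values $e^{y_l}$, because $G^{-1/2}N_l$ is orthogonal. Any embedding of this system is the required factorization. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Write $F(\theta)$ for the objective of $OPT1$.

\mypara{Part (a).} The case $W=0$ is trivial. Otherwise, parts (b) and (c) of Theorem~\ref{thm:spectrum} show that the minimum of $\Phi$ is $L\sum_i\tau_i^{2/L}=R(W)$. The remaining claims follow by minimizing $F$ first over the factorizations of a fixed product.

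\mypara{Part (b).} Along a curve with constant product, $F$ and $\Phi$ differ by a constant. So a local minimizer of $F$ is stable. If $F$ is $C^2$ and $\nabla F(\theta)=0$, the first derivative along such a curve is zero and the second is $\nabla^2F(\theta)[\dot\theta,\dot\theta]$. So a positive semidefinite Hessian also gives stability. Now apply Theorem~\ref{thm:spectrum}(b), or Lemma~\ref{lem:normal} if the product is zero.

\mypara{Part (c), any depth.} Let $W$ be a local minimizer of $OPT2$, with an optimal factorization $\theta$. If $\theta'$ is close to $\theta$ and has product $W'$, then
\[
F(\theta')\ge f(W')+R(W')\ge f(W)+R(W)=F(\theta).
\]
Conversely, suppose that feasible matrices $W^{(j)}\to W$ all have strictly smaller objective than $W$. Choose optimal factorizations $\theta^{(j)}$ of them. Since $R$ is continuous and $\Phi$ is coercive, a subsequence converges to a factorization $\theta$ of $W$ with $\Phi(\theta)=R(W)$. This $\theta$ is optimal, but it is not a local minimizer, because $F(\theta^{(j)})<F(\theta)$.

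\mypara{Part (c), two factors.} Let $\theta$ be a local minimizer of $OPT1$ with product $W$. It is optimal by (b). It suffices to show that all other optimal factorizations of $W$ are local minimizers. If $W=0$ there are none, so assume that $W$ has rank $r\ge1$.

Apply Lemma~\ref{lem:normal} to any optimal factorization. Set $U=J_0N_1G^{-1/2}$, $V=J_2N_2^\T G^{-1/2}$, $J=J_1$, $A=A_1$ and $\Sigma=GA^{-1}$. Then $U,V,J$ have orthonormal columns, and
\begin{equation}\label{eq:two}
W_1=U\Sigma^{1/2}J^\T,\qquad W_2=J\Sigma^{1/2}V^\T,\qquad\Lambda_1J=JA,\qquad\Phi=2\tr(A\Sigma).
\end{equation}
Order the columns so that $\Sigma$ is nonincreasing and, within its ties, $A$ is nondecreasing. Then all of $A$ is nondecreasing, since otherwise exchanging two columns of $J$ would lower $\Phi$. So $\Sigma$ and $A=\diag(\lambda_{1,1},\dots,\lambda_{1,r})$ are the same for all optimal factorizations.

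Now let \eqref{eq:two} describe $\theta$, and suppose that $\Sigma_{ii}=\Sigma_{jj}$ with $i\ne j$. Replace $(U,V)$ by $(UO,VO)$, where $O$ is a small rotation of the $(i,j)$ plane. This preserves $W$ and $\Phi$, so the new point is also a local minimizer. Its stationarity condition $\nabla f(W)W_2^\T+2W_1\Lambda_1=0$ gives $U^\T\nabla f(W)V=-2OAO^\T$. The left side does not depend on $O$, so $A_{ii}=A_{jj}$. Thus every matrix that commutes with $\Sigma$ also commutes with $A$.

Any other optimal factorization has the form \eqref{eq:two} with data $(UO,VO,J')$, where $O$ is orthogonal and commutes with $\Sigma$. The same factorization is described by $(U,V,J'')$ with $J''=J'O^\T$, and $\Lambda_1J''=J''A$. Working in each eigenspace of $\Lambda_1$, choose an orthogonal $Z$ that commutes with $\Lambda_1$ and satisfies $ZJ=J''$. The isometry $(W_1,W_2)\mapsto(W_1Z^\T,ZW_2)$ preserves $F$ and sends $\theta$ to this factorization, which is therefore a local minimizer. \qed

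\subsection{Proof of Corollary~\ref{cor:schatten}}

The weighted arithmetic-geometric mean inequality gives $\sum_lz_l^{p_l}/p_l\ge(\prod_lz_l)^p/p$ for $z_l\ge0$. Apply it to $z_l=\sigma_i(M_l)$, sum over $i\le r$, and use Theorem~\ref{thm:spectrum}(a). This gives the lower bound $\sum_i\tau_i^p/p$. Part (d), with $b_l=\tau^{p/p_l}$, shows that it is attained. Part (c) gives the remaining claims. \qed

\subsection{Proof of Proposition~\ref{prop:matching}}

\mypara{Part (a).} A matching is an embedding of the system with $N_l=\diag(\pi)^{1/L}$. After a common permutation of the coordinates, this system is balanced with $g=\pi^{2/L}$. By Lemmas~\ref{lem:curvature} and~\ref{lem:global}, the matching is optimal if and only if the system is transversal. All $H_l$ are diagonal, so \eqref{eq:dependence} splits into one scalar equation for each pair $i\le d<j$. That equation has one unknown, with nonzero coefficient, for each $l$ with $a_{l,i}>a_{l,j}$. It has only the zero solution exactly when there is at most one such $l$. Finally, some break satisfies $i\le d<j$ if and only if $\pi_i>\pi_j$.

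\mypara{Part (b).} If at most one $D_l$ is non-scalar, then $\cH=\{\omega^0\}$ by definition, and \eqref{eq:R} has the stated form. Conversely, suppose that $R=\sum_i\phi_i(\sigma_i)$. For $W$ of rank $k$, consider the sorted matching, with $a_{l,i}=\lambda_{l,i}$ for $l<L$ and $a_{L,i}=\sigma_i(W)$. By (a), it is optimal whenever the singular values lie in the nonempty open cone
\[
\mathcal C=\{s\in\R^k:\ \omega_1^0s_1>\dots>\omega_k^0s_k>0\},
\]
all of whose members are decreasing vectors. Thus the functions $\psi_i(z)=\phi_i(z)-L(\omega_i^0z)^{2/L}$ satisfy $\sum_i\psi_i(s_i)=0$ on $\mathcal C$. Every $z>0$ is the $i$-th coordinate of some point of $\mathcal C$. Varying that coordinate shows that $\psi_i$ is locally constant, and hence constant, on $(0,\infty)$. The constants sum to zero, so the sorted matching is optimal for every $W$ of rank $k$.

Now take $\sigma_1=\dots=\sigma_k=1$. If two of the $D_l$ were non-scalar, then $\pi_k>\pi_1$, and both layers would have $a_{l,k}>a_{l,1}$. This contradicts (a). \qed

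\subsection{Proof of Proposition~\ref{prop:horn}}

Put $\beta(d)=\sum_{i\le d}\log\tau_i$. Since the diagonal of $A_l$ is nonincreasing, each $\mathcal F_c(A_l)$ is some $\C^j$, and so $\Omega_\alpha\subseteq\Omega(A_l,\alpha)$. Applying Lemmas~\ref{lem:compress} and~\ref{lem:volume} to an optimal factorization gives $\beta\ge\eta$. Equality holds at $d=0$. It also holds at $d=r$, by taking determinants in \eqref{eq:cycle} for the system that defines $\tau$.

Let $d$ be a break of that system. Sort the coordinates of each of its layers separately, and let $\alpha_l$ be the image of $[d]$ in layer $l$. The determinant identity in the proof of Lemma~\ref{lem:global} gives $\sum_l\sum_{i\in\alpha_l}\log a_{l,i}=\beta(d)$. By Lemma~\ref{lem:intersect}, with the permutations absorbed into the $\gamma_l$, any translates of the sets $\Omega(A_l,\alpha_l)$ have a common point.

These sets depend only on the values $a_{l,i}$, $i\in\alpha_l$. We may therefore assume that $\alpha_l$ occupies the last positions within each run of equal entries of $A_l$. We claim that then $\Omega(A_l,\alpha_l)=\Omega_{\alpha_l}$. Let $i_s$ be the $s$-th element of $\alpha_l$, and let $j$ be the end of its run. All of $i_s,\dots,j$ lie in $\alpha_l$. So $V\in\Omega(A_l,\alpha_l)$ implies $\dim(V\cap\C^j)\ge s+j-i_s$, and hence $\dim(V\cap\C^{i_s})\ge s$, which proves the claim.

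Thus $(\alpha_l)$ is intersecting, and $\beta(d)=\eta(d)$. The function $\beta$ is a concave majorant of $\eta$ that touches it at both endpoints and wherever its slope changes. It is therefore the least one. \qed

\subsection{Proof of Corollary~\ref{cor:denoise}}

For nonnegative $s\in\R^k$ and $\omega\in\cH$, put
\[
\Psi(s,\omega)=\sum_{i\le k}\big[(x_i-s_i)^2+L(\omega_is_i)^{2/L}\big]+\sum_{i>k}x_i^2 .
\]
By Lemma~\ref{lem:upper} and Theorem~\ref{thm:main}(a), the objective of $OPT2$ at $U_k\diag(s)V_k^\T$ is at most $\Psi(s,\omega)$. Hence every feasible point of \eqref{eq:convex} gives an estimator whose objective is no larger. It remains to show that some $v_r$ is at most the optimal value.

By continuity and coercivity, $OPT2$ has a minimizer $W$. Let $r$ be its rank, put $s_i=\sigma_i(W)$, and let $\omega$ attain \eqref{eq:R}. Von Neumann's trace inequality gives $\|X-W\|_F^2\ge\sum_i(x_i-\sigma_i(W))^2$, so $\Psi(s,\omega)$ is at most the optimal value. It follows that $(s,\omega)$ minimizes $\Psi$, and that each $s_i$ minimizes its own bracket over $[0,\infty)$.

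For $i\le r$ we have $s_i>0$, and stationarity gives $(\omega_is_i)^{2/L}=s_i(x_i-s_i)$. In particular $s_i<x_i$, so $r\le\rank X$. Comparing with the value of the bracket at zero gives
\[
(x_i-s_i)^2+Ls_i(x_i-s_i)\le x_i^2,\qquad\text{that is,}\qquad s_i\ge\frac{L-2}{L-1}\,x_i .
\]
Thus $y_i=\log s_i$ and $u=\log\omega$ are feasible in \eqref{eq:convex}, and $v_r\le\Psi(s,\omega)$. If $r=0$, then $v_0=\Psi(s,\omega)$ directly.

Finally, the feasible set of \eqref{eq:convex} is a polytope, and the exponential terms are convex. The second derivative of $(x_i-e^{y_i})^2$ is $2e^{y_i}(2e^{y_i}-x_i)$. It is nonnegative on the feasible set, because $(L-2)/(L-1)\ge1/2$ for $L\ge3$. \qed

\end{document}
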